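# The Price of Stateless Serving with Reusable Forecasts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vee, Vassilvitskii and Shanmugasundaram showed that stateless ad servers can fulfill $n$ guaranteed contracts using a forecast of roughly $n^2/\varepsilon^2$ sampled visits. Here $\varepsilon$ is the slack in the demands, and each contract asks for a constant fraction of its eligible supply. We show that this size is optimal if the forecast is to be *reusable*, that is, valid for all such demand vectors at once.

Let $\varepsilon$ lie between $n^{-1/2}$ and a small absolute constant. We prove that a reusable forecast for stateless serving needs $\Omega(n^3/\varepsilon^2)$ bits, and hence $\Omega(n^2/\varepsilon^2)$ samples. The bound holds for arbitrary data structures and arbitrary serving rules. For polynomially bounded supply it is tight up to a constant factor.

Statelessness is responsible for a factor of nearly $n$. A single server with unrestricted memory and running time needs only $\tilde\Theta(n^2/\varepsilon^2)$ bits, even if the demands and the arrival order depend on the forecast. For $P$ such servers that cannot communicate, with known routing and fixed $\varepsilon$, the answer is $\tilde\Theta(\min\{P,n\}\,n^2)$ bits. All results concern meeting the demands, with no further objective.

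**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**General Terms:** Algorithms, Theory

**Keywords:** Guaranteed Delivery, Online Assignment, Lower Bounds, Sketching

## 1. INTRODUCTION

A publisher of display advertising sells impressions before they exist. An airline may be promised ten million views by readers of travel pages, and a bank five million views by residents of Chicago. When a Chicago resident opens a travel page, one of many servers must choose between the two ads. Together, these choices must honor every contract.

Vee, Vassilvitskii and Shanmugasundaram [15] showed that the servers need no coordination for this task. From a sample of future visits they compute one number per contract, and each visit is then served from these numbers alone. For $n$ contracts and slack $\varepsilon$, their sample has
$$O\big(\rho\, n^2\varepsilon^{-2}\log(n\,\mathrm{Str}/\delta)\big)$$
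visits. Here $\rho$ bounds the ratio of a contract's eligible supply to its demand, Str measures the conditioning of the objective, and $\delta$ is the failure probability. With tens of thousands of contracts, it matters whether the quadratic term is necessary.

The term comes from a union bound over all plans, which suggests that the sample is good for more than one demand vector. That property is useful, because demands are rarely independent of the forecast. Contracts are sized by consulting it. Plans are also recomputed during a campaign [4, 5], and the remaining demands then depend on the errors of earlier plans.

We determine how large a forecast must be to support every demand vector, and how the answer depends on what the servers can remember and share.

### 1.1 Reusable forecasts

In our model a forecaster sees the whole future supply and writes a summary. The demands are announced afterwards. Given only the summary and the demands, the servers must fulfill every contract online, provided the demands are feasible with slack $\varepsilon$.

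The table gives our bounds on the length of the summary in bits. It assumes $\rho=5$, total supply at most $n^4$, and $n^{-1/2}\le\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$.

| Servers | Lower bound | Upper bound |
|---|---|---|
| Stateless | $\Omega(n^3/\varepsilon^2)$ | $O(n^3/\varepsilon^2)$ |
| $P$ with memory, no communication | $\Omega(\min\{n,\lceil\varepsilon P\rceil\}\,n^2/\varepsilon^2)$ | $O(\min\{n,P\log^3n\}\,n^2/\varepsilon^2)$ |
| One with memory | $\Omega(n^2/\varepsilon^2)$ | $O(n^2\log^3 n/\varepsilon^2)$ |

The lower bounds (Theorem 1) are our main result. A sampled visit takes $n$ bits to describe, so the first row shows that no reusable data structure beats the sample of [15] by more than its logarithmic factor. The second row shows that memory stops helping once there are $n/\varepsilon$ servers that cannot communicate.

The upper bounds (Theorems 2 and 3) use the sampling method of [15] with smaller sample sizes. The stateless scheme keeps one number per contract. The scheme with memory takes exponential time as we describe it. Its purpose is to show that the extra factor of $n$ is caused by the lack of shared state.

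### 1.2 Related work

For constraints fixed before the sample is drawn, the dependence on $n$ can be much milder. Ghuge, Singla and Wang [10] and Faw, Singla and Wang [9] solve online allocation problems from samples with budgets only polylogarithmic in the number of resources. The tentative decisions in [9] do not even use the online history. Our lower bound does not apply to that setting. It shows that no such saving is possible for stateless rules that must work for all demands.

Hsu et al. [11] show that the demand predictors induced by prices have VC dimension linear in the number of goods. This limits uniform convergence for one family of rules. We allow every rule and every summary.

The closest lower bounds concern sketches that answer numerical queries. Liberty et al. [14] prove that sampling is nearly optimal for itemset frequencies. Chierichetti et al. [7] obtain bounds of order up to $n^2/\varepsilon^2$ for coverage functions. Khanna, Putterman and Sudan [12] give a nearly cubic bound for cuts in directed hypergraphs. Our construction borrows the use of extra attributes to select a subinstance from [14], and the accumulation of many square-root deviations from Andoni et al. [2].

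Serving differs from estimation in two ways. A server can protect a contract whose supply it cannot estimate by giving it a surplus. It also sees part of the input before it acts. Most of our proof deals with these two abilities. Note that *deciding* feasibility within $1\pm\varepsilon$ needs only $\tilde O(n/\varepsilon^2)$ visits, by Hall's theorem and hypergraph sparsification [6]. Stateless serving therefore needs nearly $n$ times more information than deciding which demands can be served.

Our stateless upper bound uses proportional allocation [1], whose learnability was studied in [13]. Lemma 3 is in the spirit of Austin's entropy decrement arguments [3]. The chains of tight sets in Section 5 are a standard tool for polymatroids [8].

## 2. BACKGROUND AND DEFINITIONS

### 2.1 Online allocation

An instance is a bipartite graph $G=(I\cup J,E)$ with $|J|=n$ contracts and a positive integer supply $s_i$ at each node $i\in I$. We write $\Gamma(\cdot)$ for neighborhoods, and $y(T)=\sum_{j\in T}y_j$ for any vector $y$. The eligible supply of contract $j$ is $\sigma_j=s(\Gamma(j))$, which we assume is positive.

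An allocation consists of fractions $x_{ij}\ge0$ with $\sum_{j\in\Gamma(i)}x_{ij}\le1$ for every $i$. It *delivers* $\sum_{i\in\Gamma(j)}s_ix_{ij}$ to contract $j$. A demand vector $d$ is *feasible* if some allocation delivers at least $d_j$ to every $j$.

Fix $\varepsilon\in(0,1]$ and $\rho\ge1$. We call $d$ *admissible* if $(1+\varepsilon)d$ is feasible and $d_j\ge\sigma_j/\rho$ for all $j$.

### 2.2 Servers and summaries

With $P$ servers, the instance also specifies a partition of $I$ into $P$ parts, one for each server. The forecaster sees the entire instance, including this routing, and outputs a string of $B$ bits.

Each server receives the string and $d$. Its own nodes then arrive one at a time, each with its name, supply and neighborhood, and must be allocated irrevocably. Servers have unlimited time and memory, but exchange no messages. All parties may share random coins.

**DEFINITION 1.** *A scheme is* reusable *if, for every instance, the following holds with probability at least $1/2$ over the coins: for all admissible $d$ and all arrival orders, every contract $j$ receives at least $d_j$.*

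A scheme is *stateless* if the allocation of a node depends only on that node, the summary, the demands and the coins. A stateless scheme is a $P$-server scheme for every $P$. We place no limit on the size of the plan that a server derives from the summary.

### 2.3 Information

Entropy $H$ and mutual information $\mathrm I$ are measured in bits. We use one change of measure inequality. Let $U,X$ be finite random variables, and let $U'$ have the law of $U$ and be independent of $X$. For every function $\varphi$ with values in $[0,1]$,
$$\mathbb E\,\varphi(U,X)\le \mathrm I(U;X)+2\,\mathbb E\,\varphi(U',X).\tag{1}$$
Indeed, the Donsker–Varadhan inequality bounds the left side by $(\ln2)\,\mathrm I(U;X)+\ln\mathbb E\,e^{\varphi(U',X)}$, and $e^t\le1+2t$ on $[0,1]$.

## 3. THE LOWER BOUND

In this section we prove all three lower bounds with one family of instances. We have not optimized the constants.

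**THEOREM 1.** *Let $\rho=5$, $P\ge1$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0=2^{-21}$. Every reusable $P$-server scheme for instances with $n$ contracts and total supply at most $n^4$ has*
$$B=\Omega\big(\min\{n,\lceil\varepsilon P\rceil\}\cdot n^2/\varepsilon^2\big).$$
*In particular, every reusable stateless scheme has $B=\Omega(n^3/\varepsilon^2)$.*

In our instances, the demands force certain contracts, called blockers, to take almost all of their eligible supply. The other contracts come in pairs. Each pair must divide a common pool before learning how much supply the blockers will leave to either member. A wrong division can be corrected only by taking supply from the blockers, and there is enough slack to do so for only a few pairs.

We will choose demands for which one pair's division is wrong. The difficulty is to ensure that the servers cannot tell which pair it is.

### 3.1 The instances

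Set
$$N=\lfloor n/5\rfloor,\qquad h=\lfloor 2^{-21}/\varepsilon\rfloor,\qquad k=(512h)^2,\qquad r=\min\{N,\lceil\varepsilon P\rceil\},\qquad V=Nrk.$$
Then $k=\Theta(\varepsilon^{-2})$, $k\le N$, and
$$\varepsilon\sqrt k\le2^{-12}.\tag{2}$$

There are two *targets* $j^0,j^1$ for each $j\in[N]$. The *blockers* are $r$ row contracts, $k$ column contracts and $N$ selector contracts. We pad to $n$ contracts with dummies, each of which has a private node of supply one.

An instance is specified by an array $X\in\{0,1\}^{[N]\times[r]\times[k]\times[N]}$ of $M=N^2rk$ bits. Besides the dummies' nodes, it has three kinds of supply.

- **Grid nodes.** Each *cell* $(j,a,b)\in[N]\times[r]\times[k]$ has two nodes of supply one, indexed by $z\in\{0,1\}$. Node $(j,a,b,z)$ is adjacent to target $j^z$, row $a$, column $b$, and each selector $g$ with $X_{jabg}\ne z$.
- **Pools.** For each $j$, one node of supply $rk$ is adjacent to $j^0$ and $j^1$.
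- **Private nodes.** Each blocker has a node adjacent to it alone. Its supply is $2Nk$ for a row, $2Nr$ for a column, and $V$ for a selector.

The total supply is at most $(N+7)V+n\le n^4$.

We fix the routing and the arrival order independently of $X$. All nodes outside the grid go to server 1, and the pools arrive first. The two nodes of a cell go to the same server. If $r=1$, all cells go to server 1. If $r\ge2$, we route the cells so that each server gets at most $h$ cells of each pair $j$. This is possible because in that case $r\le2\varepsilon P$, and so $rk\le 2^{19}\varepsilon h^2P\le hP$.

A *query* is a triple $q=(u,v,g)\in\{0,1\}^r\times\{0,1\}^k\times[N]$. Its *active* blockers are the rows with $u_a=0$, the columns with $v_b=0$, and selector $g$. A grid node is *blocked* if it is adjacent to an active blocker, and *free* otherwise. Target $j^1$ has
$$F_j(X,q)=\sum_{a,b}u_av_bX_{jabg}$$
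free nodes. Target $j^0$ has $|u||v|-F_j(X,q)$ free nodes, where $|\cdot|$ counts ones.

Consider the following reference allocation. Private nodes go to their owners, and free nodes go to their targets. A blocked node goes to its row if that is active, otherwise to its column if that is active, and otherwise to selector $g$. Each pool is divided so that both targets receive
$$D=(rk+|u||v|)/2$$
in total, which is possible since $|u||v|\le D$. The resulting deliveries $d^\circ(q)$ do not depend on $X$:

| Contract | Eligible supply | Delivery $d^\circ(q)$ |
|---|---|---|
| target | $2rk$ | $D$ |
| row $a$ | $4Nk$ | $2Nk+2Nk(1-u_a)$ |
| column $b$ | $4Nr$ | $2Nr+2N\lvert u\rvert(1-v_b)$ |
| selector $g'$ | $2V$ | $V+N\lvert u\rvert\lvert v\rvert\cdot\mathbf 1[g'=g]$ |
| dummy | $1$ | $1$ |

Every contract receives at least a quarter of its eligible supply. Hence $d(q)=d^\circ(q)/(1+\varepsilon)$ is admissible for every $X$.

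**LEMMA 1.** *Suppose an allocation meets $d(q)$. Let $\ell_j$ be the blocked supply that it gives to $j^0$ and $j^1$ together, and let $\pi_j$ be the pool supply that it gives to $j^1$. Then*
$$\sum_j\ell_j\le7\varepsilon V,\qquad\text{and}\qquad |F_j-(D-\pi_j)|\le\ell_j+\varepsilon rk\quad\text{for all }j.$$

PROOF. The neighborhood of the active blockers consists of their private nodes and the blocked nodes. Its supply is at most $5V+2V$, and the reference allocation gives all of it to these blockers. Meeting $d(q)$ therefore leaves at most an $\varepsilon$ fraction of it for other contracts.

Since $D\le rk$, each target receives at least $D-\varepsilon rk$. Target $j^1$ receives at most $F_j+\pi_j+\ell_j$. Target $j^0$ receives at most $2D-F_j-\pi_j+\ell_j$. The two inequalities give the second claim. □

We call $\ell_j$ the *leak* to pair $j$. By Lemma 1, the division of a pool amounts to a prediction of $F_j$, and the leak must cover its error. The next lemma shows that a row of high entropy cannot be predicted well.

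**LEMMA 2.** *Let $R\in\{0,1\}^k$ be random, and let $v\in\{0,1\}^k$ be uniform and independent of $R$. For every real function $\theta$,*
$$\mathbb E\,|\langle R,v\rangle-\theta(v)|\ge\frac{H(R)-k/2}{8\sqrt k}.$$

PROOF. Let $R'$ be an independent copy of $R$. The left side is at least $\frac12\mathbb E|\langle R-R',v\rangle|$.

Fix $w\in\{0,\pm1\}^k$ with $t$ nonzero entries. Then $Z=\langle w,2v-\mathbf 1\rangle$ is a sum of $t$ independent signs, so $\mathbb EZ^2=t$ and $\mathbb EZ^4\le3t^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{t/3}$. As $v$ and $\mathbf 1-v$ have the same law,
$$\mathbb E|\langle w,v\rangle|\ge\tfrac12\mathbb E|Z|\ge t/(4\sqrt k).$$

It remains to bound the expected number of coordinates in which $R$ and $R'$ differ. With $\beta_b=\Pr[R_b=1]$, this number is $\sum_b2\beta_b(1-\beta_b)$. Pinsker's inequality gives
$$H(R_b)\le1-2(\beta_b-\tfrac12)^2=\tfrac12+2\beta_b(1-\beta_b).$$
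The sum is therefore at least $H(R)-k/2$. □

### 3.2 Key property: Limiting what the servers learn

Let $X^{(p)}$ denote the bits of the cells routed to server $p$. These blocks partition $X$, and $X^{(p)}$ determines the sequence of nodes that server $p$ sees.

If the blocks were independent, a short function of $X$ would reveal little about a typical block. Conditioning on the summary can destroy this property. For example, a summary that stores parities across blocks lets a server decode bits held elsewhere. We recover the property, up to a factor of two, by choosing a suitable distribution on the arrays that share a summary.

**LEMMA 3.** *For every nonempty $\mathcal C\subseteq\{0,1\}^M$ there is a random variable $X$ supported on $\mathcal C$ such that*

1. *$H(X)\ge2\log_2|\mathcal C|-M$, and*
2. *$\sum_p\mathrm I(U;X^{(p)})\le2\,\mathrm I(U;X)$ for every finite random variable $U$ jointly distributed with $X$.*

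PROOF. Choose the law of $X$ to maximize
$$\Phi=2H(X)-\sum_pH(X^{(p)})$$
over the compact set of laws on $\mathcal C$. The uniform law shows that the maximum is at least $2\log_2|\mathcal C|-M$. Subadditivity of entropy gives $\Phi\le H(X)$, which proves the first claim.

Given any value of $U$, the conditional law of $X$ is again a law on $\mathcal C$, so its value of $\Phi$ is no larger. Averaging over $U$,
$$2H(X\mid U)-\sum_pH(X^{(p)}\mid U)\le2H(X)-\sum_pH(X^{(p)}).$$
This rearranges to the second claim. □

### 3.3 Choosing the demands

PROOF OF THEOREM 1. Suppose that $B+1\le M/8$. We derive a contradiction, which suffices because $M=N^2rk$ has the order claimed.

Fix the coins so that the scheme is correct, for all queries, on at least half of the arrays. Some set $\mathcal C$ of at least $2^{M-B-1}$ of these arrays shares one summary. Let $X$ be given by Lemma 3, so that $H(X)\ge3M/4$.

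The pools arrive first, so on $\mathcal C$ the prediction $A_j(q)=D-\pi_j$ depends only on $q$. The leak has the form
$$\ell_j(X,q)=\sum_p\ell_{jp}(X^{(p)},q),$$
where $\ell_{jp}\ge0$ is the contribution of server $p$. By Lemma 1, every array in $\mathcal C$ and every query satisfy
$$|F_j(X,q)-A_j(q)|\le\ell_j(X,q)+\varepsilon rk,\qquad \frac1N\sum_j\ell_j(X,q)\le7\varepsilon rk.\tag{3}$$

*Step 1: The rows fluctuate.* For fixed $j,g,v$, let $R_a=(X_{jabg})_{b\in[k]}$ and $Y_a=\langle R_a,v\rangle$. Thus $F_j=\sum_au_aY_a$. Let $\theta_a$ be a median of $Y_a$ conditional on $R_1,\dots,R_{a-1}$, and put
$$Q(j,g,v)=\sum_a\mathbb E|Y_a-\theta_a|.$$
Apply Lemma 2 to each conditional law of $R_a$ and use the chain rule. For uniform $v$ we get
$$\mathbb E_v\,Q(j,g,v)\ge\frac{H(R_1,\dots,R_r)-rk/2}{8\sqrt k}.$$
The $N^2$ matrices indexed by $(j,g)$ partition $X$. Their average entropy is therefore at least $H(X)/N^2\ge3rk/4$. For uniform $j,g,v$ this gives
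$$\mathbb E_{j,g,v}\,Q\ge r\sqrt k/32.\tag{4}$$

If $r=1$, take $u=1$. A median minimizes the expected absolute deviation, so $Q\le\mathbb E|F_j-A_j(q)|$. Now (3) and (4) give $\sqrt k/32\le8\varepsilon k$, contradicting (2). From here on, assume $r\ge2$.

*Step 2: Aligning the fluctuations.* Fix $j,g,v$ again. Define $U\in\{0,1\}^r$ by setting $U_a=1$ if $Y_a<\theta_a$ and $U_a=0$ if $Y_a>\theta_a$. Break ties with fresh randomness so that $U_a$ is a fair bit conditional on $R_1,\dots,R_{a-1}$.

The earlier bits of $U$ depend only on those rows and on independent randomness. Hence $U$ is uniform on $\{0,1\}^r$. Moreover,
$$\mathbb E\big[(\tfrac12-U_a)Y_a\big]=\mathbb E\big[(\tfrac12-U_a)(Y_a-\theta_a)\big]=\tfrac12\mathbb E|Y_a-\theta_a|.$$

Let $U'$ be uniform and independent of $X$, and write $q=(U,v,g)$ and $q'=(U',v,g)$. Summing over $a$ gives
$$\mathbb E F_j(X,q')-\mathbb E F_j(X,q)=Q/2.$$
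The two queries have the same law, so $\mathbb EA_j(q)=\mathbb EA_j(q')$. Since (3) holds pointwise, it applies to both queries, and
$$Q/2\le\mathbb E\,\ell_j(X,q)+\mathbb E\,\ell_j(X,q')+2\varepsilon rk.\tag{5}$$

*Step 3: The servers do not notice.* Each server holds at most $h$ cells of pair $j$, so $\ell_{jp}\le2h$. Apply (1) to $\ell_{jp}/(2h)$ and sum over $p$. By Lemma 3 and $\mathrm I(U;X)\le r$,
$$\mathbb E\,\ell_j(X,q)\le2h\sum_p\mathrm I(U;X^{(p)})+2\,\mathbb E\,\ell_j(X,q')\le4hr+2\,\mathbb E\,\ell_j(X,q').$$

Substitute this into (5) and average over $j,g,v$. The law of $(X,q')$ does not depend on $j$, so the second part of (3) bounds the average of $\mathbb E\,\ell_j(X,q')$ by $7\varepsilon rk$. Together with (4), we obtain
$$\sqrt k/64\le4h+23\varepsilon k.$$
But $4h=\sqrt k/128$, and (2) gives $23\varepsilon k<\sqrt k/128$. This is the desired contradiction. □

**COROLLARY 1.** *Under the hypotheses of Theorem 1, suppose a reusable stateless scheme summarizes the supply by a list of nodes with $O(n)$-bit weights. Then the list must have $\Omega(n^2/\varepsilon^2)$ entries, however the nodes are chosen, and even if all $\sigma_j$ are given for free.*

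PROOF. In our family the $\sigma_j$ are fixed, and each entry can be written in $O(n)$ bits. □

The corollary also limits every analysis that makes the sample accurate for all compact plans at once. By [15, Theorem 1], applied to the objective $\sum s_ix_{ij}^2$, every feasible demand vector is met by a compact plan. Suppose a sample predicts the deliveries of all these plans within $\varepsilon\sigma_j/10$. For admissible $d$, some plan then has predicted deliveries at least $(1+\varepsilon/2)d$, and any such plan meets $d$. The sample is therefore reusable.

Fresh coins tossed after $d$ is announced do not help if they add failure probability at most $\varepsilon$. Averaging the allocations over those coins delivers at least $(1-\varepsilon)d$. Running the averaged scheme on $d/(1-\varepsilon)$ then gives a reusable scheme with slack $3\varepsilon$.

## 4. USING A SAMPLE WITHOUT STATE

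We now show that the stateless bound is tight up to a constant factor.

**THEOREM 2.** *A sample of $O(\rho^2\varepsilon^{-2}(n+\log(1/\delta)))$ nodes per contract, together with the numbers $\sigma_j$, has the following property with probability at least $1-\delta$. For every admissible $d$, it determines weights $w_j>0$ such that the stateless rule*
$$x_{ij}=\frac{w_j}{1+w(\Gamma(i))}\tag{6}$$
*meets $d$. In particular, there is a reusable stateless scheme with $B=O(\rho^2n^3/\varepsilon^2+n\log s(I))$.*

### 4.1 Sampling algorithm

We use importance sampling as in [15]. For each $j$, draw $m$ nodes independently from $\Gamma(j)$, choosing $i$ with probability $s_i/\sigma_j$. Give each draw of node $i$ the weight
$$\omega_i=\Big(m\sum_{j\in\Gamma(i)}1/\sigma_j\Big)^{-1},$$
and let $\hat s_i$ be the total weight of the draws of $i$. Then $\mathbb E\hat s_i=s_i$ for every node that has a neighbor. The weights can be recovered from the sampled neighborhoods and the $\sigma_j$.

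For a function $\varphi$ on $I$, write $\Delta(\varphi)=\sum_i(\hat s_i-s_i)\varphi(i)$.

**LEMMA 4.** *Let $T$ be a set of at most $t$ contracts, each with $\sigma_j\le\tau$. Let $\varphi:I\to[-1,1]$ vanish outside $\Gamma(T)$. For $0<\gamma\le1$,*
$$\Pr\big[|\Delta(\varphi)|>\gamma t\tau\big]\le2\exp(-\gamma^2tm/4).$$

PROOF. On $\Gamma(T)$ we have $\omega_i\le\tau/m$. Thus $\Delta(\varphi)$ is a sum of independent centered terms, each at most $2\tau/m$ in absolute value. Their total variance is at most $\sum_{i\in\Gamma(T)}s_i\omega_i\le t\tau^2/m$. Bernstein's inequality gives the claim. □

### 4.2 Proportional plans

We include a proof of the standard fact that rule (6) can realize any demands that have some slack.

**LEMMA 5.** *Let the supplies be any nonnegative reals. If $b>0$ and $(1+\kappa)b$ is feasible for some $\kappa>0$, then some choice of weights makes rule (6) deliver exactly $b$.*

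PROOF. Consider
$$\psi(\alpha)=\sum_is_i\ln\Big(1+\sum_{j\in\Gamma(i)}e^{\alpha_j}\Big)-\langle b,\alpha\rangle .$$
If $x$ meets $(1+\kappa)b$, the $i$th logarithm is at least $\sum_jx_{ij}\alpha_j^+$. Hence $\psi(\alpha)\ge\kappa\langle b,\alpha^+\rangle+\langle b,\alpha^-\rangle$, and $\psi$ attains its minimum. The vanishing of the gradient there says that the weights $w_j=e^{\alpha_j}$ deliver $b$. □

PROOF OF THEOREM 2. Take $\gamma=\varepsilon/(3\rho)$ and $m=\lceil4\gamma^{-2}\ln(n2^n/\delta)\rceil$. Apply Lemma 4 with $t=1$ to the indicator of $\Gamma(j)\setminus\Gamma(T)$, for each $j$ and each $T\subseteq J\setminus\{j\}$. With probability at least $1-\delta$, the supply of every such set is estimated within $\gamma\sigma_j$. This event does not depend on $d$.

A *priority rule* is given by a list of some of the contracts. It assigns each node to its first listed neighbor, if there is one. On the event above, the sample predicts the delivery to $j$ within $\gamma\sigma_j\le\varepsilon d_j/3$ for every priority rule, and hence for every mixture of priority rules.

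Rule (6) is such a mixture, by the classical representation with exponential clocks. Give contract $j$ an independent clock of rate $w_j$, and add one more clock of rate 1. List, in order, the contracts whose clocks ring before the extra one.

By Lemma 5, some weights deliver $(1+3\varepsilon/4)d$ on the true supply. They deliver at least $(1+5\varepsilon/12)d$ on the sample. A second application of Lemma 5, which uses only the sample, gives weights that deliver exactly $(1+\varepsilon/3)d$ there. These weights deliver at least $d$ on the true supply. □

## 5. USING A SAMPLE WITH STATE

With memory, the number of samples per contract drops from linear to polylogarithmic for each server.

**THEOREM 3.** *Let $L=\lceil\log_2(4\rho n\,s(I)/\varepsilon)\rceil$. Sample $O(\rho^2\varepsilon^{-2}L^2\log(2nP/\delta))$ nodes per contract from each server's supply, and record each contract's eligible supply at each server. With probability at least $1-\delta$, this summary lets $P$ non-communicating servers meet every admissible $d$ in every arrival order. In particular, there is a reusable $P$-server scheme with*
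$$B=O\big(P\rho^2n^2\varepsilon^{-2}L^2\log(2nP)\big).$$

A sample this small may misjudge an individual contract badly. We show that it is still accurate in total over the contracts of any priority list. We then use state to turn this aggregate guarantee into a guarantee for every contract. Until the proof of Theorem 3 we consider a single server, and ignore contracts that have no supply there.

### 5.1 Accuracy along chains

Let $f(T)=s(\Gamma(T))$, $\hat f(T)=\hat s(\Gamma(T))$, and $\mathrm{err}=\hat f-f$. Call the sample *$\eta$-faithful* if every chain $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_t\subseteq J$ satisfies
$$\sum_{a=1}^t|\mathrm{err}(T_a)-\mathrm{err}(T_{a-1})|\le\eta\,\sigma(T_t).\tag{7}$$

**LEMMA 6.** *Let $0<\eta\le1$ and $\gamma=\eta/14$. If $m\ge4\gamma^{-2}\ln(8n/\delta)$, then the sample is $\eta$-faithful with probability at least $1-\delta$.*

PROOF. A *signed list* $\lambda$ is a sequence of distinct contracts, each with a sign. Let $\varphi_\lambda(i)$ be the sign of the first listed neighbor of $i$, or zero if there is none. Refining a chain to single steps can only increase the left side of (7). After refinement, that side equals $\Delta(\varphi_\lambda)$ for a suitable signed list of the contracts in $T_t$. It therefore suffices to bound $\Delta(\varphi_\lambda)$.

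For a list $\lambda$ of length $t\ge1$, let $\lambda'$ be the sublist of the $\lfloor t/2\rfloor$ contracts with largest $\sigma_j$, with ties broken by index. Let $\tau(\lambda)$ be the largest $\sigma_j$ among the deleted contracts. The function $(\varphi_\lambda-\varphi_{\lambda'})/2$ vanishes outside the neighborhood of the deleted contracts. By Lemma 4,
$$|\Delta(\varphi_\lambda)-\Delta(\varphi_{\lambda'})|\le2\gamma t\,\tau(\lambda)\tag{8}$$
except with probability $2(\delta/(8n))^t$. There are at most $(2n)^t$ signed lists of length $t$. So (8) holds for all lists except with probability $2\sum_{t\ge1}(\delta/4)^t\le\delta$.

Now start from a list on a set $T$ and halve it until it is empty. After a step from length $t\ge2$, the next step deletes at least $t/6$ contracts. Each of these has $\sigma_j$ at least the value of $\tau$ in the earlier step. The products $t\tau$ of the steps with $t\ge2$ therefore sum to at most $6\sigma(T)$. The last step, with $t=1$, adds at most $\sigma(T)$. Summing (8) gives $|\Delta(\varphi_\lambda)|\le14\gamma\sigma(T)$. □

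### 5.2 Halving the shortfall

An online algorithm has *shortfall at most $Z$* for $b\in\mathbb R^J$ if, in every arrival order, its deliveries $y$ satisfy $\sum_j(b_j-y_j)^+\le Z$.

**LEMMA 7.** *Suppose the sample is $\eta$-faithful and $b(T)\le\hat f(T)$ for all $T\subseteq J$. Let $\mathcal A$ be an online algorithm with shortfall at most $Z$ for $b$. From $\mathcal A$, $b$ and the summary we can construct an online algorithm $\mathcal A'$ with shortfall at most $Z/2$ for $b-4\eta\sigma$.*

PROOF. Put $c=b-3\eta\sigma$. Algorithm $\mathcal A'$ simulates $\mathcal A$ on the arriving nodes, and hands out the supply of each node continuously. Let $\mathrm{lost}(T)$ be the supply processed so far that was adjacent to $T$ but that $\mathcal A'$ did not give to a contract in $T$. Define
$$\mathrm{slack}(T)=\hat f(T)-c(T)-\mathrm{lost}(T).$$
The server can compute every slack. Slacks are initially nonnegative and change continuously.

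The algorithm keeps a chain $\emptyset=C_0\subset C_1\subset\dots\subset C_t$, which initially contains only $\emptyset$. Call a set *compatible* if it is comparable under inclusion with every set in the chain. There are two rules.

1. Whenever a compatible set outside the chain has slack zero, insert it. Insertions are made one at a time.
2. If the current node has no neighbor in $C_t$, allocate it in the proportions chosen by $\mathcal A$. Otherwise give it to a neighbor in the smallest chain set that contains one.

By Rule 2, a chain set loses no further supply, so its slack stays zero. By Rule 1, every compatible set has nonnegative slack. There are at most $n$ insertions, so the process is well defined.

Consider the end of the input. Let $y$ and $y'$ be the deliveries of $\mathcal A$ and $\mathcal A'$, and let $S=C_t$ be the largest set of the final chain. Now $\mathrm{lost}(T)=f(T)-y'(T)$, so
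$$\mathrm{slack}(T)=\mathrm{err}(T)-c(T)+y'(T).\tag{9}$$

We first show that $S$ is small. Whenever $\mathcal A'$ departs from $\mathcal A$, it gives all the current supply to $S$. Hence $y'(S)\ge y(S)\ge b(S)-Z$. By (7) and (9),
$$0=\mathrm{slack}(S)\ge-\eta\sigma(S)+3\eta\sigma(S)-Z,$$
and so $\eta\sigma(S)\le Z/2$.

Next we bound the new shortfall by $\eta\sigma(S)$. Let $K=\{j:y'_j<c_j-\eta\sigma_j\}$. Set $C_{t+1}=J$, and for $1\le a\le t+1$ let
$$T_a=C_{a-1}\cup(K\cap C_a).$$
Each $T_a$ is compatible, so $\mathrm{slack}(T_a)\ge0=\mathrm{slack}(C_{a-1})$. By (9),
$$(c-y')(T_a\setminus C_{a-1})\le\mathrm{err}(T_a)-\mathrm{err}(C_{a-1}).$$
The sets $T_a\setminus C_{a-1}$ partition $K$. Sum over $a$ and apply (7) to the chain $C_0\subseteq T_1\subseteq C_1\subseteq\dots\subseteq C_t\subseteq T_{t+1}=S\cup K$. This gives
$$(c-y')(K)\le\eta\sigma(S)+\eta\sigma(K).$$
Therefore $\sum_j(b_j-4\eta\sigma_j-y'_j)^+\le\eta\sigma(S)\le Z/2$. □

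### 5.3 Overall algorithm

PROOF OF THEOREM 3. Set $\eta=\varepsilon/(10\rho L)$, and use the superscript $p$ for quantities at server $p$. By Lemma 6 with failure probability $\delta/P$, all $P$ samples are $\eta$-faithful with probability at least $1-\delta$. This event depends on neither the demands nor the arrival order.

Given $d$, the servers proceed as follows.

1. By a common deterministic rule, each server computes the same vectors $b^1,\dots,b^P\ge0$ satisfying
$$b^p(T)\le\hat f^p(T)\ \text{ for all }p\text{ and }T,\qquad \sum_pb^p\ge(1+\varepsilon)d-\eta\sigma.$$
2. Server $p$ starts from the algorithm that allocates nothing and the target $b^p$. It applies Lemma 7 a total of $L$ times, lowering the target by $4\eta\sigma^p$ each time, and runs the resulting algorithm.

To see that the vectors in Step 1 exist, take an allocation that meets $(1+\varepsilon)d$. Let $d^p$ be its deliveries from server $p$, and put $b^p_j=(d^p_j-\eta\sigma^p_j)^+$. If $T'$ is the subset of $T$ on which $b^p$ is positive, then
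$$b^p(T)\le f^p(T')-\eta\sigma^p(T')\le\hat f^p(T')\le\hat f^p(T).$$

In Step 2, lowering the target preserves the hypothesis of Lemma 7. The initial shortfall is $b^p(J)\le\hat f^p(J)\le2\sigma^p(J)$. Hence server $p$ delivers at least
$$b^p_j-4L\eta\sigma^p_j-2^{1-L}\sigma^p(J)$$
to each contract $j$. Summing over the servers, $j$ receives at least
$$(1+\varepsilon)d_j-(4L+1)\eta\sigma_j-2^{1-L}\sigma(J).$$
Since $\sigma(J)\le n\,s(I)$ and $\sigma_j\ge1$, each subtracted term is at most $\varepsilon\sigma_j/(2\rho)\le\varepsilon d_j/2$. Every demand is met. □

## 6. CONCLUSION

In the parameter range of Theorem 1, a forecast that lets stateless servers meet every admissible demand vector takes $\Theta(n^3/\varepsilon^2)$ bits, and a quadratic importance sample attains this bound. One server with memory can use a nearly linear sample, because it sees a shortfall develop and can correct it. When the traffic is divided among many servers, each sees too little to identify the contract in danger, and the forecast must supply that information in advance.

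Three questions remain open. For intermediate $P$, our bounds differ by a factor of up to $1/\varepsilon$ in addition to logarithms. We do not know whether the guarantee of Theorem 3 can be achieved in polynomial time. We also do not know whether it extends to the convex objectives of [15].
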